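# An Ω(nm min{n, log(U/m)}) Lower Bound for the Shortest Path Capacity Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sedeño-Noda and González-Martín gave a two-phase capacity scaling algorithm that finds a maximum flow in $O(nm\log(U/n))$ time. We show that this bound is attained when $1\le\log(U/n)\le n$, however the switch between the two phases is chosen. Leaving the scaling phases unfinished reduces the time to $O(nm\log(2+U/m))$. For $1\le\log(U/m)\le n^{1/5}$, no scaling method that traverses shortest paths arc by arc, with nonincreasing powers of two as thresholds, can do better. This holds even if the method uses full knowledge of the network to break ties, end phases, and send any amount between the threshold and the capacity of the path. When phases are completed, the $\Omega(nm\log(U/m))$ bound extends to $\log(U/m)\le n$ and to every fixed sequence of thresholds whose ratios are bounded away from one. The lower bounds hold for all large $n$ and $4n\le m\le n^2/5$.

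## 1. INTRODUCTION

Capacity scaling is one of the simplest ways to accelerate an augmenting path algorithm for the maximum flow problem. Arcs whose residual capacity is below a threshold $\Delta$ are ignored, and $\Delta$ is lowered when no path remains. Dinic [5], Gabow [9], and Ahuja and Orlin [2] combined this idea with the shortest augmenting paths of Dinic [4] and Edmonds and Karp [6]. They obtained $O(nm\log U)$ time for $n$ nodes, $m$ arcs and largest capacity $U$. Sedeño-Noda and González-Martín [14] reduced the bound to $O(nm\log(U/n))$. Other techniques are faster [1, 3, 11, 12]. Our question is how far this elementary one can be taken.

The closest earlier lower bound is that of Zadeh [15], who forced $\Omega(n^3)$ shortest path augmentations by filling and emptying a bipartite graph repeatedly. Both of our constructions use his device. Galil [10] gave worst-case networks for blocking flow algorithms, Fernández-Baca and Martel [8] determined their number of phases for small capacities, and Queyranne [13] studied the worst case of the maximum capacity path rule. We know of no earlier proof that scaling along shortest paths must pay the three factors $n$, $m$ and $\log U$ together when it is allowed to saturate each path.

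If every augmentation sends exactly $\Delta$, a power of two, an example is easy to find. It suffices to place $\Theta(m)$ arcs of capacity $2^L-1$ in front of a long path, since each of them must be used $L$ times. But an algorithm that sends the full capacity of the path fills such an arc at once, and this variant was the faster one in the experiments of [14]. Our networks remove that advantage.

Table 1 shows the results. In particular, the classical $O(nm\log U)$ bound is tight for $m^2\le U\le 2^n$. The factor $\log(U/n)$ of [14] can be replaced by $\log(U/m)$ and, for the methods and range in the last row, by nothing asymptotically smaller. The new algorithm serves to match the lower bound; it is not a record for the maximum flow problem.

**Table 1.** Worst-case times of shortest path capacity scaling when paths are traversed arc by arc. The lower bounds are proved here for $4n\le m\le n^2/5$.

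| No. | Method | Upper bound | Lower bound | Range |
|---|---|---|---|---|
| 1 | Dinic (1973), Gabow (1985), Ahuja and Orlin (1991) | $O(nm\log U)$ | $\Omega(nm\log(U/m))$ | $1\le\log(U/m)\le n$ |
| 2 | Sedeño-Noda and González-Martín (2000) | $O(nm\log(U/n))$ | $\Omega(nm\log(U/n))$ for every switching rule | $1\le\log(U/n)\le n$ |
| 3 | Nonincreasing powers of two, phases ended at will (this paper) | $O(nm\log(U/m))$ for one rule | $\Omega(nm\log(U/m))$ for every rule | $1\le\log(U/m)\le n^{1/5}$ |

The second section defines the class of methods and recalls the algorithm of [14]. The third presents the truncated algorithm and two families of networks. The fourth proves the bounds, and the fifth discusses their scope.

## 2. NOTATION, DEFINITIONS AND SCALING MODEL

Networks are directed and have a source $s$, a sink $t$, integer capacities and no parallel arcs. Logarithms are to base two. We assume $m\ge n-1$. In the lower bounds, $n$ exceeds an absolute constant and

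$$4n\le m\le n^2/5. \tag{1}$$

For a flow $x$, the residual capacities are $r_{ij}=u_{ij}-x_{ij}+x_{ji}\le 2U$. The network $R(\Delta)$ consists of the pairs $(i,j)$ with $r_{ij}\ge\Delta$. The length of a path is its number of arcs.

A *step* with *threshold* $\Delta$ chooses any shortest $s$-$t$ path of $R(\Delta)$. It sends along this path any integer amount between $\Delta$ and the residual capacity of the path. A *run* is a sequence of steps, with nonincreasing positive integer thresholds, that leads from the zero flow to a maximum flow. Its steps with threshold $\Delta$ form the $\Delta$-*phase*. The *cost* of a run is the total length of its paths. The cost is a lower bound on the time of any implementation that traverses each path arc by arc.

We consider two kinds of runs.

- A run is *binary* if all its thresholds are powers of two. It may end a phase at any moment and may skip phases.
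- A *schedule* $D$ is a finite set of positive integers containing 1. A run *completes* $D$ if it takes the members of $D$ as thresholds in decreasing order, and leaves each $\Delta$ only when $R(\Delta)$ has no $s$-$t$ path.

The algorithms in row 1 of Table 1 produce runs that complete the schedule of powers of two. Scaling the capacities bit by bit corresponds to sending the largest multiple of $\Delta$ that the path admits.

### 2.1. The Two-Phase Algorithm

We write *Shortest_Paths*$(\Delta,K)$ for the labeling procedure of [2], in the form used in [14]. It starts by computing the distances $d(i)$ to $t$ in $R(\Delta)$, with $d(i)=n$ if $t$ cannot be reached. It then grows a path from $s$ by *Advance* operations along arcs $(i,j)$ of $R(\Delta)$ with $d(i)=d(j)+1$, found with a current arc pointer. If the last node has no such arc, a *Retreat* operation scans its whole arc list, raises its label and backtracks. Whenever $t$ is reached, $\Delta$ units are sent and the search restarts at $s$. The procedure stops when $d(s)\ge K$.

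We use the following standard facts [2, 14]. At all times $d(t)=0$ and $d(i)\le d(j)+1$ for every arc $(i,j)$ of $R(\Delta)$. Every path found is a shortest path of $R(\Delta)$ and has length $d(s)$. On termination, $R(\Delta)$ has no $s$-$t$ path shorter than $K$.

The two-phase algorithm [14] takes the powers of two in decreasing order. For each $\Delta$, it first calls *Shortest_Paths*$(\Delta,K(\Delta))$ with $K(\Delta)=\min\{n,2(Un^2/\Delta)^{1/3}\}$. It then saturates the remaining paths of $R(\Delta)$ one at a time, finding each by a new depth-first search from $s$ that follows the order of the arc lists.

## 3. TRUNCATED SCALING ALGORITHM AND WORST-CASE NETWORKS

### 3.1. The Truncated Algorithm

The next phase does not need $R(\Delta)$ to be exhausted. It only needs the missing flow to be $O(m\Delta)$. We therefore omit the depth-first searches and choose $K$ to guarantee this weaker condition. Ending a phase once a cut shows that little flow is missing is an idea also used by Goldberg and Rao [11].

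```
Algorithm Truncated capacity scaling;
  begin
    x := 0;  Δ := 2^⌊log U⌋;
    while Δ > 1 do
      begin
        K := min{ n, ⌈ n·sqrt(U/(mΔ)) ⌉ };
        Shortest_Paths(Δ, K);
        Δ := Δ/2
      end;
    Shortest_Paths(1, n)
  end
```

### 3.2. Chains and Taps

An arc of capacity $U$ is called *wide*. Both networks contain two directed paths of wide arcs. The *source chain* runs through $s_1,\dots,s_p$, and the *sink chain* runs through $t_p,\dots,t_1=t$. Consecutive named nodes are $\sigma$ arcs apart.

Arcs from $s_i$ to the middle of the network, and from the middle to $t_i$, are called *taps of index* $i$. There are no other arcs between the chains and the middle. The total capacity of the source taps will be at most $U$, which gives the following property.

**(W)** If some source tap is in $R(\Delta)$, then every wide arc is in $R(\Delta)$.

Indeed, the amounts sent so far add up to the flow on the source taps, which is then at most $U-\Delta$. A step reduces no residual capacity by more than its amount.

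### 3.3. The Network $N_1$

Let $p\ge3$ be odd, let $q\ge1$, and let $\delta_1,\dots,\delta_H$ be positive integers with sum $C$, where $pqC\le U$. We take $\sigma=3$ and $s=s_1$.

The middle consists of three sets $V_a,V_b,V_c$ of $q$ nodes each, and nodes $z_1,\dots,z_H$. Node $z_l$ has an arc from every node of $V_a$ and an arc to every node of $V_b\cup V_c$, all of capacity $\delta_l$.

The entry and exit sets of index $i$ are

$$(E_i,O_i)=\begin{cases}(V_a,V_b)&\text{if $i$ is odd and } i<p,\\ (V_b,V_a)&\text{if $i$ is even},\\ (V_a,V_c)&\text{if } i=p.\end{cases}$$

There is a tap from $s_i$ to every node of $E_i$, and from every node of $O_i$ to $t_i$. Each tap has capacity $C$.

As in [15], successive indices fill and empty the middle arcs. Here the taps come back into use when the threshold falls, so the same chains serve every phase. The last index leaves the nodes $z_l$ just used inaccessible from $V_a\cup V_b$.

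### 3.4. The Network $N_2$

Let $L\ge1$, let $g\ge2$ be even, and let $w$ be a power of two. Put

$$M=gw,\qquad Q=4Lw,\qquad p=gL,\qquad \sigma=2L+4,$$

and suppose that $M(2^L-1)\le U$. Besides the chains, $N_2$ has three parts.

*The reservoir.* There are two sets of $\lceil\sqrt M\rceil$ nodes, and $M$ *reservoir arcs* of capacity $2^L-1$ from the first set to the second. Wide arcs go from $s$ to each node of the first set, and from each node of the second to a node $o$. A path of $\lfloor n/10\rfloor$ wide arcs leads from $o$ to $s_1$.

*The ladder.* This is the middle of the network. To *link* two nodes means to join them by wide arcs in both directions. Link consecutive nodes of $\alpha_0,\dots,\alpha_L$, and likewise of $\beta_0,\dots,\beta_L$. For $0\le k\le L$, *rung* $k$ has a set $X_k$ of nodes linked to $\alpha_k$ and a set $Y_k$ of nodes linked to $\beta_k$.

For $k<L$, these sets have $\lceil\sqrt{2Q}\rceil$ nodes each. Choose $2Q$ distinct pairs in $X_k\times Y_k$ and give each one arc of capacity $2^k$, directing $Q$ of the arcs each way. The sets $X_L$ and $Y_L$ are single nodes, linked to each other. Residual arcs between $X_k$ and $Y_k$ are called *crossing arcs*.

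*The taps.* For odd $i$ the taps are $(s_i,\alpha_0)$ and $(\beta_0,t_i)$. For even $i$ they are $(s_i,\beta_0)$ and $(\alpha_0,t_i)$. Both taps of index $i$ have capacity $T_i$. The indices form $L$ consecutive *groups* of size $g$, on which $T_i$ equals $w2^{L-1},w2^{L-2},\dots,w$, respectively. Thus $\sum_i T_i=M(2^L-1)$, the capacity of the reservoir.

Thinner rungs give shorter paths, so the ladder restricts each step to its threshold until a rung fills up. We shall see that filling a rung requires a threshold so low that the rest of the run is expensive.

## 4. COMPLEXITY OF CAPACITY SCALING

### 4.1. The Upper Bound

The first lemma uses the layer argument of Even and Tarjan [7], as does [14].

**LEMMA 1:** At the end of the $\Delta$-phase of the truncated algorithm, the flow value is within $3m\Delta$ of the maximum.

**PROOF:** If $t$ is not reachable from $s$ in $R(\Delta)$, the reachable nodes define a cut of residual capacity at most $m\Delta$. Otherwise $K<n$, so $K\ge n\sqrt{U/(m\Delta)}$, and the distance from $s$ to $t$ is at least $K$.

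Let $V_j$ be the set of nodes at distance $j$ from $s$ in $R(\Delta)$. Since $\sum_{j=0}^{K-1}(|V_j|+|V_{j+1}|)\le2n$, some $j<K$ satisfies $|V_j||V_{j+1}|\le(n/K)^2$. The arcs of $R(\Delta)$ leaving $V_0\cup\dots\cup V_j$ all go from $V_j$ to $V_{j+1}$. This cut therefore has residual capacity at most $2U(n/K)^2+m\Delta\le3m\Delta$. $\square$

**THEOREM 1:** The truncated algorithm performs a binary run and takes $O(nm\log(2+U/m))$ time.

**PROOF:** The last call leaves no augmenting path, so the algorithm performs a binary run. In the first phase the missing flow is at most $mU<2m\Delta$. By Lemma 1, at the start of every later $\Delta$-phase it is at most $6m\Delta$. Each phase thus has at most $6m$ steps, of length less than $K$.

Only nodes with label below $K$ are visited, so each node is relabeled at most $K$ times. Retreats and pointer movements take $O(mK)$ time. Each Advance is either undone by a Retreat or belongs to an augmenting path, so there are at most $nK+6mK$ of them. Hence a phase takes $O(mK)$ time.

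There are $O(\log(2+U/m))$ phases with $\Delta=1$ or $\Delta\le U/m$, and each has $K\le n$. There are at most $1+\log m$ other phases. In these, $K\le1+n\sqrt{U/(m\Delta)}$, and the second terms form a geometric series with sum $O(n)$. Adding the times gives the result. $\square$

### 4.2. Runs That Complete a Schedule

We first choose the capacities of $N_1$ to suit the schedule.

**LEMMA 2:** Suppose that consecutive members of a schedule $D$ have ratio at least $1+\varepsilon$, where $\varepsilon>0$. For every $H\ge1$ there are $\delta_1\le\dots\le\delta_H$ in $D$, with sum at most $(2+1/\varepsilon)^{H-1}$, such that

$$\sum_{l:\ \delta_l<\Delta}\delta_l<\Delta\qquad\text{for every }\Delta\in D. \tag{2}$$

**PROOF:** Let $\Delta^+$ be the next larger member of $D$ after $\Delta$, or $\infty$ if there is none. Put $C_0=0$. Let $\delta_l$ be the least $\Delta\in D$ with $\Delta^+-\Delta>C_{l-1}$, and put $C_l=C_{l-1}+\delta_l$. The sequence $\delta_l$ is nondecreasing and $C_1=1$. If $l$ is the last index with $\delta_l<\Delta$, the sum in (2) is $C_l<\delta_l^+\le\Delta$.

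Let $l\ge2$. If $\delta_l=1$, then $C_l\le2C_{l-1}$. Otherwise $\delta_l=\Delta^+$ for some $\Delta\in D$ with $\varepsilon\Delta\le\Delta^+-\Delta\le C_{l-1}$, and so $\delta_l\le(1+1/\varepsilon)C_{l-1}$. In both cases $C_l\le(2+1/\varepsilon)C_{l-1}$. $\square$

**LEMMA 3:** Let $\delta_1,\dots,\delta_H\in D$ satisfy (2), and consider any run on $N_1$ that completes $D$. For $\Delta\in D$, let $Z=\{z_l:\delta_l=\Delta\}$ and $h=|Z|$. The $\Delta$-phase consists of rounds $i=1,\dots,p$, with $qh$ steps each. Every path of round $i$ has the form

$$s\to\cdots\to s_i\to v\to z\to v'\to t_i\to\cdots\to t,\qquad v\in E_i,\ z\in Z,\ v'\in O_i. \tag{3}$$

It has length $6i-2$ and residual capacity exactly $\Delta$.

**PROOF:** Let $\rho<\Delta$ be the sum in (2). We show by induction that the phase begins in the following state, as the first phase does.

(a) Every tap has residual capacity $h\Delta+\rho$.

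(b) If $\delta_l\le\Delta$, the arcs at $z_l$ are empty.

(c) If $\delta_l>\Delta$, the arcs from $V_a$ to $z_l$ are saturated and those from $z_l$ to $V_b$ are empty.

If $h=0$, no tap is in $R(\Delta)$, the phase is empty, and the state is as required for the next phase. Suppose that $h\ge1$. By (b) and (c), no arc of $R(\Delta)$ goes from $V_a\cup V_b$ to a node $z_l\notin Z$. Paths of the form (3) preserve this property.

We claim that at the start of round $i$ the taps of index less than $i$ have residual capacity $\rho$, and the others have $h\Delta+\rho$. We also claim that all residual arcs from $E_i$ to $Z$ and from $Z$ to $O_i$ have capacity exactly $\Delta$. Both claims hold for $i=1$.

A step of the form (3) must send exactly $\Delta$, and it removes $(v,z)$ and $(z,v')$ from $R(\Delta)$. Suppose that the round has so far made fewer than $qh$ steps, all of this form. Some $z\in Z$ has been used fewer than $q$ times, so it retains arcs $(v,z)$ and $(z,v')$ with $v\in E_i$ and $v'\in O_i$. Each step through $v$ removes one of its $h$ arcs to $Z$. Hence $v$ has been used at most $h-1$ times, and its tap of index $i$ is in $R(\Delta)$. The same is true of $v'$. By (W), a path (3) exists.

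Now take any shortest path of $R(\Delta)$. It first leaves the source chain by a tap of index $i'\ge i$, and last enters the sink chain by a tap of index $i''\ge i$. If $i'+i''>2i$, its length is at least $3(i'+i''-2)+2\ge6i-1$, which is too long. So $i'=i''=i$, and the path goes from $E_i$ to $O_i$ in at most two arcs. These sets are disjoint and nonadjacent, and no chain node is adjacent to both. The intermediate node is therefore some $z_l$, and it must belong to $Z$. Thus the path has the form (3).

After $qh$ steps, all the arcs from $E_i$ to $Z$ and from $Z$ to $O_i$ have been reversed. Each tap of index $i$ has been used exactly $h$ times. An odd round $i<p$ saturates the arcs from $V_a$ through $Z$ to $V_b$, and an even round empties them. This proves the claims for round $i+1$.

Round $p$ saturates the arcs from $V_a$ through $Z$ to $V_c$ and leaves those to $V_b$ empty. Every tap then has residual capacity $\rho$. The phase ends, and (a)–(c) hold for the next threshold. $\square$

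**THEOREM 2:** Let $n,m$ satisfy (1), let $U\ge2m$, and let $D$ be a schedule whose consecutive members have ratio at least $1+\varepsilon$. There is a network with $n$ nodes, $m$ arcs and largest capacity $U$ on which every run that completes $D$ has cost

$$\Omega\!\left(nm\min\left\{n,\ \frac{\log(U/m)}{\log(2+1/\varepsilon)}\right\}\right).$$

**PROOF:** Let $p$ be the largest odd integer not exceeding $n/30$, and put

$$q=\left\lceil \frac m{4n}\right\rceil,\qquad H=\min\left\{\left\lfloor \frac n{30}\right\rfloor,\ \left\lceil\frac{\log(U/m)}{\log(2+1/\varepsilon)}\right\rceil\right\}.$$

Choose the $\delta_l$ by Lemma 2. Then $C\le U/m$ and $pq\le m$, so $pqC\le U$.

By (1), $N_1$ has at most $6p+3q+H\le n/2$ nodes and at most $6p+2pq+3qH\le m$ arcs. The missing nodes and arcs fit in a separate component, because $(n/2)(n/2-1)\ge n^2/5$. By Lemma 3, the cost is

$$qH\sum_{i=1}^p(6i-2)\ge3p^2qH=\Omega(nmH).\qquad\square$$

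The term $n$ in the minimum cannot be removed, since the schedule $\{1\}$ gives Dinic's $O(n^2m)$ algorithm.

With $q=1$, the network forces $\Omega(n)$ different path lengths in each phase while using smaller capacities. This accounts for the factor $\log(U/n)$.

**THEOREM 3:** Let $n,m$ satisfy (1) and let $U\ge2n$. There is a network with these parameters, together with an order of its arc lists, on which the two-phase algorithm takes $\Omega(nm\min\{n,\log(U/n)\})$ time for every choice of the values $K(\Delta)$.

**PROOF:** Take $N_1$ with $p$ as in Theorem 2, $q=1$, $\delta_l=2^{l-1}$ and $H=\min\{\lfloor n/30\rfloor,\lfloor\log(U/n)\rfloor\}$. Then $pC\le U$, and (2) holds for the powers of two. This network has at most $n/2$ nodes and $n/2$ arcs. Write $a,b,c$ for the nodes of $V_a,V_b,V_c$.

Let $B$ be the set of missing nodes. Join each of them to $s$ by wide arcs in both directions, and place the remaining arcs, also wide, inside $B$. At least $m-3n/2\ge m/2$ arcs have their tail in $B$. No simple $s$-$t$ path meets $B$, so Lemma 3 still applies.

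Order the residual arc lists as follows.

- At $s$, the arcs to $B$ come first. At each $s_i$, the tap precedes the chain arcs.
- At $a$ and $b$, the arcs to the nodes $z_l$ come first, followed by the sink taps in increasing order of index.
- At each $z_l$, the order is $a,b,c$. At $c$, the tap comes first.
- On the sink chain, the arc toward $t$ comes first.

Consider a depth-first search made in the state of round $i$ of Lemma 3, with $Z=\{z\}$. It first scans all arcs with tail in $B$. It then follows the source chain to $s_i$, takes the tap, and moves to $z$, the only accessible node $z_l$.

If $i<p$, it continues to $O_i$, takes the sink tap of index $i$, and reaches $t$. If $i=p$, it tries $b$ first. There it finds no available sink tap, and the reversed source taps lead to visited nodes. It returns to $z$ and reaches $t$ through $c$.

In both cases the search finds the path (3). By induction, the execution is therefore the run described in Lemma 3, whatever the values $K(\Delta)$ are. It has $H$ nonempty phases of $p$ steps each.

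Consider step $i\ge2$ of such a phase. If depth-first search finds it, at least $m/2$ arcs are scanned. Otherwise *Shortest_Paths* finds both steps $i-1$ and $i$, and $d(s)$ rises by 6 between them. Since $|d(v)-d(s)|\le1$ for all $v\in B$, every node of $B$ undergoes a Retreat in that interval. Again at least $m/2$ arcs are scanned. The total is at least $H(p-1)m/2$. $\square$

For example, when $U=m=\Theta(n^2)$, the two-phase algorithm needs $\Omega(n^3\log n)$ time in the worst case, while the truncated algorithm needs $O(n^3)$.

### 4.3. Arbitrary Binary Runs

We now allow phases to end at any moment. In $N_2$, call a step with threshold $2^k$ an *overflow* if rung $k$ has no crossing arc in $R(2^k)$ in the direction in which the step crosses the ladder.

**LEMMA 4:** In a binary run on $N_2$, every step with threshold $\Delta=2^k$ has the following properties.

(a) We have $k<L$. The path uses exactly one reservoir arc, in the forward direction, and has length at least $n/10$.

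(b) Let $i$ be the least index whose source tap is in $R(\Delta)$. The path uses the two taps of index $i$ and no other tap in either direction. We call $i$ the *index* of the step.

(c) The path uses exactly one crossing arc, which belongs to a rung $j\ge k$. If the step is not an overflow, then $j=k$ and the amount is exactly $\Delta$.

At the end of the run, all taps and reservoir arcs are saturated.

**PROOF:** We argue by induction, so the two taps of each index have equal residual capacities. Since a path exists, some reservoir arc and some source tap are in $R(\Delta)$. Hence $k<L$, and (W) applies. Every $s$-$t$ path contains the path from $o$ to $s_1$, and a shortest one reaches $o$ in three arcs. This proves (a).

The taps of index $i$ and rung $L$ give a path from $s_1$ to $t$ of length $2(i-1)\sigma+2+(2L+3)$. A path that first leaves the source chain at index $i'\ge i$ and last enters the sink chain at index $i''\ge i$ has at least $(i'+i''-2)\sigma+2$ arcs after $s_1$. As $\sigma>2L+3$, a shortest path has $i'=i''=i$, and its part between $\alpha_0$ and $\beta_0$ has at most $2L+3$ arcs. That part cannot pass through a chain, because $\alpha_0$ and $\beta_0$ are attached to each chain at nodes at least $\sigma$ apart. This proves (b).

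Let $j$ be the lowest rung with a crossing arc of $R(\Delta)$ in the required direction. The capacities give $j\ge k$. The direct route through this arc has length $2j+3$. Every route across the ladder must reach a rung $j'\ge j$ and return, which takes at least $2j'+2$ noncrossing arcs. So a shortest route has exactly one crossing arc, in rung $j$. If the step is not an overflow, then $j=k$, and this arc has residual capacity at most $2^k$. This proves (c).

Finally, if the flow value is below $M(2^L-1)$, a reservoir arc and both taps of some index are unsaturated. By (W), they give an augmenting path through rung $L$. $\square$

By (b), the residual capacities of taps never increase. By (c), rung $k$ is unused before the $2^k$-phase. During that phase, each of its $2Q$ pairs has residual capacity $2^k$ in one direction and zero in the other. Initially $Q$ pairs are open in each direction, and each step that is not an overflow reverses one pair.

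**LEMMA 5:** Every binary run on $N_2$ has at least $ML$ steps.

**PROOF:** Suppose first that there is no overflow. Then every amount is a power of two. Writing $2^L-1$ as a sum of powers of two takes at least $L$ terms. Each of the $M$ reservoir arcs is therefore used at least $L$ times, and Lemma 4(a) gives the result.

Now suppose that the first overflow occurs in the $\Delta$-phase, and let $e$ be the index of the first step of this phase. We first prove that

$$T_e\ge Q\Delta. \tag{4}$$

Before the first overflow, an index is used only when the taps of all smaller indices are saturated. Indeed, suppose that index $i$ is used with threshold $\Delta'$, and let $i'<i$. All earlier amounts are multiples of $\Delta'$. So is $T_{i'}$, because it is a power of two and $T_{i'}\ge T_i\ge\Delta'$. The residual capacity at index $i'$ is thus a multiple of $\Delta'$. It is less than $\Delta'$ by Lemma 4(b), so it is zero. In particular, no index greater than $e$ was used before the $\Delta$-phase.

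Let $y_i$ be the amount sent with index $i$ in the $\Delta$-phase before the overflow. Then $y_i=0$ for $i<e$, and $0\le y_e\le T_e$. For $i>e$, the inequality $y_{i+1}>0$ implies $y_i=T_i$. Hence

$$T_e\ge y_{e+1}\ge y_{e+2}\ge\cdots\ge0.$$

The direction of crossing alternates with the index, so the net flow across the rung of this phase is

$$\pm\bigl(y_e-(y_{e+1}-y_{e+2}+\cdots)\bigr).$$

Both $y_e$ and the inner alternating sum lie in $[0,T_e]$, so the net flow has absolute value at most $T_e$. At an overflow its absolute value is $Q\Delta$. This proves (4).

Since $Q>w$, index $e$ is not in the last group. The next group has capacity $T=T_e/2\ge Q\Delta/2$, a multiple of $\Delta$. All indices greater than $e$ are used only with thresholds at most $\Delta$. We show that this next group alone forces $ML$ steps.

Let $i$ belong to the group. When an index greater than $i$ is first used, or when the run ends if there is none, each tap of index $i$ carries more than $T-\Delta>0$ units. Let $J_i$ be the interval of steps from the first use of $i$ up to, but not including, that moment. These intervals are disjoint and occur in increasing order of $i$. If $J_i$ contains no overflow of index $i$, then each of its steps of index $i$ sends at most $\Delta$. In that case

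$$|J_i|\ge T/\Delta\ge Q/2.$$

Divide the group into $g/2$ pairs $\{i,i+1\}$. For each pair, either the last inequality holds for one of its members, or $J_i$ contains an overflow of index $i$ and $J_{i+1}$ contains one of index $i+1$. In the latter case the two overflows have opposite directions. Let $2^j$ be the threshold of the second.

Just after the first of these overflows, rung $j$ has at least $Q$ pairs open in the direction of the second. It has $2Q$ if the two thresholds are equal, and otherwise it is still unused and has $Q$. At the second overflow it has none. A step reverses at most one pair of this rung, so at least $Q$ steps of $J_i\cup J_{i+1}$ lie between the two overflows.

In every case $|J_i|+|J_{i+1}|\ge Q/2$. The run therefore has at least $gQ/4=gwL=ML$ steps. $\square$

**THEOREM 4:** Let $n,m$ satisfy (1) and let $U\ge2m$. There is a network with $n$ nodes, $m$ arcs and largest capacity $U$ on which every binary run makes $\Omega(m\min\{n^{1/5},\log(U/m)\})$ steps, each of length at least $n/10$. Consequently, for $1\le\log(U/m)\le n^{1/5}$, the worst-case cost of the best binary run is $\Theta(nm\log(U/m))$.

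**PROOF:** Let $\eta>0$ be a small absolute constant, and put

$$L=\min\{\lfloor\log(U/m)\rfloor,\ \lfloor\eta n^{1/5}\rfloor\},\qquad g=2\lfloor\eta n/L^2\rfloor.$$

For large $n$ we have $L\ge1$ and $\eta n/L^2\le g\le\eta m$. Let $w$ be the largest power of two with $gw\le\eta m$. Then

$$\eta m/2<M\le\eta m,\qquad Q\le4mL^3/n,\qquad M(2^L-1)\le U.$$

The chains and taps have $O(gL^2)=O(\eta n)$ nodes and arcs. The reservoir, apart from the path of $\lfloor n/10\rfloor$ arcs, has $O(\sqrt\eta\,n)$ nodes and $O(\eta m)$ arcs. Since $m\le n^2$, the ladder has

$$O(L\sqrt Q)=O(\sqrt{nL^5})=O(\eta^{5/2}n)$$

nodes, and it has $O(LQ)=O(mL^4/n)=o(m)$ arcs. The implied constants do not depend on $\eta$. For sufficiently small $\eta$, the network thus has at most $n/2$ nodes and at most $m$ arcs. We complete it with a separate component, as in Theorem 2.

Lemmas 4 and 5 give the lower bound, and Theorem 1 gives the matching upper bound. $\square$

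## 5. SUMMARY

The analysis of the two-phase algorithm in [14] is exact for the densities in (1) and $1\le\log(U/n)\le n$, and no other choice of $K(\Delta)$ improves it. The proof of Theorem 3 counts only work that precedes an augmentation, so it is unaffected by the heuristic of [2] for detecting early that no path remains.

Leaving phases unfinished reduces the time to $O(nm\log(2+U/m))$. This extends the range in which the method takes $O(nm)$ time from $U=O(n)$ to $U=O(m)$. In the range of Theorem 4, no rule for ties, amounts or the ending of phases gives a binary run of lower order in the worst case. In particular, the practical advantage of saturating each path does not improve the worst-case bound there.

The lower bounds of Theorems 2 and 4 measure total path length, so they do not bound the time of implementations with dynamic trees. Two questions remain open. The first is whether Theorem 4 extends from $\log(U/m)\le n^{1/5}$ to the whole range of Theorem 2. The second is whether a run of lower order always exists when both the thresholds and the amounts may be arbitrary integers computed from the capacities.
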